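# TWO DERIVATIVES DECIDE STATE RECOVERY UNDER PREDICTIVE OBJECTIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A predictive objective may favor the true state of a world or a nonlinear recoding of it. For Gaussian worlds driven by random action sequences, Anonymous (2027) showed that the sign of one spectral gap decides between these outcomes. That proof expands the encoder in Hermite polynomials, computes the prediction operator on every degree, and compares the resulting blocks by a tensor inequality. We prove the same theorem, with the same hypotheses and constants, without these three steps. The prediction operator does not raise the degree of a polynomial, so it suffices to bound its polynomial eigenfunctions' eigenvalues. Differentiating the eigenvalue equation twice and applying Cauchy–Schwarz gives the sharp bound. Uniqueness, stability, and the smooth invertible converse all follow from this one lemma.

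## 1 INTRODUCTION

A whitened encoder has a fixed amount of variance, and a predictive objective rewards it for placing that variance on features that are easy to forecast. The encoder therefore recovers the state when every linear feature is easier to forecast than every purely nonlinear one. The linear side of this comparison is a matrix eigenvalue. The nonlinear side is an optimization over an infinite-dimensional space.

Anonymous (2027), which we call the *source paper*, solves this optimization when a randomly drawn action sequence selects a Gaussian transition. The best nonlinear feature turns out to be quadratic. The source paper reaches this answer by computing an operator for each polynomial degree and showing that their norms do not increase. Only the first two operators appear in the final theorem. This suggests a question: *can one rule out the higher degrees without computing anything about them?*

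One can, by looking at Hessians. A feature that is not affine has a nonzero Hessian. Whatever the degree of the feature, its Hessian at a point is a symmetric matrix, and symmetric matrices are exactly what the quadratic operator acts on. The norm of that operator then bounds all degrees at once.

### 1.1 CONTRIBUTIONS AND ROADMAP

The theorem belongs to the source paper. Our contribution is a simpler proof.

**One estimate for all nonlinear features (Section 3.2, Appendix A.3).** We obtain the sharp nonlinear bound from the chain rule and Cauchy–Schwarz. The argument needs no Hermite basis, second quantization, or comparison between degrees.

**The complete criterion (Appendices A.4–A.5).** We deduce every assertion of the theorem over the full measurable encoder class. The positive side uses the same linear algebra as the source paper. The negative side uses its perturbation, with a simpler choice of feature and a shorter proof of invertibility. Section 3.3 compares the two proofs step by step.

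## 2 RELATED WORK

**Identifiability in Gaussian worlds.** Klindt et al. (2026) prove recovery up to rotation for an isotropic transition by Hermite expansion. They also give a Dirichlet-energy proof for the regime in which the correlation tends to one. Han et al. (2025) and Zhang et al. (2026) allow anisotropy when the smallest linear eigenvalue exceeds the square of the largest. Wang & Gao (2026) show that this condition is also necessary in their diagonal model with whitened encoders. These three works also use Hermite expansions, and all four concern a single jointly Gaussian law. The source paper treats a mixture of possibly noncommuting channels, and its Appendix B is the only earlier proof of that result known to us.

**Polynomial regression and differentiated eigenfunctions.** Both ideas behind our lemma are classical. Papadatos & Xifara (2013) compute maximal correlations of scalar pairs without explicit orthogonal polynomials, using the fact that conditional expectation preserves degree. Bounding a spectrum by commuting derivatives through a Markov operator is the method of Bakry & Émery (1985). Cordero-Erausquin et al. (2004) use an improved Poincaré inequality for functions with centered gradient, and Bonnefont & Joulin (2017) use commutation relations to bound the $(d+1)$-st positive eigenvalue of a diffusion. We apply the commutation idea to Hessians of polynomial eigenfunctions of a Gaussian mixture kernel, where it gives the exact constant.

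**Trace objectives and subspace stability.** Passing from an eigenvalue gap to a bound on a trace objective is standard; see the curvature lemma of Vu & Lei (2013, Lemma 4.2). So is passing from subspace error to error after an optimal rotation (Yu et al., 2015). Both steps occur in the source paper. We include their short proofs and claim no novelty for them.

## 3 HOW A HESSIAN BOUND SELECTS THE REPRESENTATION

### 3.1 A Gaussian world with two futures

Let $\gamma=\mathcal N(0,I_d)$. Draw a state $X\sim\gamma$ and, independently, an action word $W$ from a law $q$ on a finite set. Each word has a $d\times d$ matrix $M_w$ with $M_wM_w^\top\preceq I$. In the source paper $M_w$ is a product of one-step matrices, a structure we will not need. Write $M=M_W$ and $D=MM^\top$. The two futures are

$$Y_i=MX+\xi_i,\qquad i=1,2,$$

where, given $(X,W)$, the noises $\xi_1,\xi_2$ are independent with law $\mathcal N(0,I-D)$.

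For a scalar or vector function $h$ that is square integrable under $\gamma$, the two scores are

$$F(h)=\mathbb E\big\|\mathbb E[h(Y_1)\mid X,W]\big\|^2=\mathbb E\big[h(Y_1)^\top h(Y_2)\big],\qquad B(h)=\mathbb E\big\|\mathbb E[h(Y_1)\mid h(X),W]\big\|^2 .$$

The two expressions for $F$ agree because the futures are i.i.d. given $(X,W)$. We suppress the dependence on $q$ throughout.

A measurable encoder $h:\mathbb R^d\to\mathbb R^d$ is *admissible* if $\mathbb Eh(X)=0$ and $\mathbb Eh(X)h(X)^\top=I$. Its linear coefficient and its nonlinear variance are

$$C=\mathbb E\big[h(X)X^\top\big],\qquad \eta(h)=\mathbb E\|h(X)-CX\|^2 .$$

Finally, define a matrix $T_1$ and an operator $T_2$ on symmetric $d\times d$ matrices by

$$T_1=\mathbb ED,\qquad T_2S=\mathbb E[DSD].$$

With the Frobenius inner product, $T_2$ is the averaged symmetric square $\sum_wq_w(M_wM_w^\top)^{\odot2}$ of the source paper. It is self-adjoint, and it is positive semidefinite because

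$$\langle S,T_2S\rangle_F=\mathbb E\|M^\top SM\|_F^2. \tag{1}$$

Set $\alpha=\lambda_{\min}(T_1)$, $\nu=\|T_2\|_{\rm op}$, and $\Delta=\alpha-\nu$.

### 3.2 The sign of the gap decides recovery

**Theorem 1** (Recovery criterion; Anonymous, 2027, Theorem 1)**.** *For every admissible $h$,*

$$B(h)\le F(h)\le\operatorname{tr}T_1-\Delta\,\eta(h). \tag{2}$$

**Positive gap.** *Suppose $\Delta>0$, and let $J$ be either $F$ or $B$. An admissible $h$ maximizes $J$ if and only if $h(X)=QX$ almost surely for some $Q\in O(d)$. If $h$ is admissible and $\operatorname{tr}T_1-J(h)\le\varepsilon$, then*

$$\inf_{Q\in O(d)}\mathbb E\|h(X)-QX\|^2\le\frac{2\varepsilon}{\Delta}.$$

**Negative gap.** *Suppose $\Delta<0$, and let $Q\in O(d)$. Every $L^2(\gamma)$ neighborhood of $x\mapsto Qx$ contains an admissible, globally bi-Lipschitz $C^\infty$ diffeomorphism $h$ of $\mathbb R^d$ with*

$$B(h)=F(h)>B(QX)=F(QX).$$

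*In particular, neither score has a local maximum at an orthogonal encoder.*

The main point is that $F(f)\le\nu\|f\|^2$ whenever $f$ is orthogonal to the affine functions. The score is the quadratic form of the operator $Lf(y)=\mathbb E[f(Y_2)\mid Y_1=y]$. If a polynomial satisfies $Lf=\lambda f$, its Hessian $H$ satisfies

$$\lambda H(Y_1)=\mathbb E\big[D\,H(Y_2)\,D\mid Y_1\big].$$

For constant $H$, this is the eigenvalue equation of $T_2$. For any other $H$, Cauchy–Schwarz separates the two futures and still gives $\lambda\le\nu$. Appendix A contains the full proof.

The average over words has to be taken before the worst feature is chosen. For example, take $d=2$ and two equally likely words with $M_i=\frac{\sqrt3}{2}e_ie_i^\top$. Then $\alpha=3/8$ and $\nu=9/32$, so the gap is positive. Each word alone has a quadratic feature with score $9/16>\alpha$, so averaging sharp single-channel bounds would miss recovery. The Hessian argument keeps the right order because each future, taken alone, is independent of the word.

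### 3.3 What the shorter argument removes

Table 1 lists the steps of the two proofs. The main saving is in its first two rows.

| Task | Source paper, Appendix B | This proof |
|---|---|---|
| Describe the score | Hermite generating function, second quantization, and an infinite expansion (Lemma 5, Proposition 6) | Regress $Y_2$ on $Y_1$ |
| Bound nonlinear features | Isometries between symmetric tensor spaces and monotonicity in the degree (Lemma 7) | Differentiate twice and apply Cauchy–Schwarz |
| Deduce recovery and stability | Trace inequality (Lemma 8) and polar decomposition | The same |
| Find a Lipschitz feature | Diagonalization, cosine sums, and a Taylor limit (Lemma 9) | Multiply by $e^{-s\lVert x\rVert^2}$ |
| Invert the perturbation | Monotone fibers, growth at infinity, and a triangular inverse estimate | Identity plus a contraction |

Table 1: The two proofs of Theorem 1.

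The tensor comparison in the source paper could itself be shortened by using $D^{\otimes k}\preceq D^{\otimes2}\otimes I$. That route would still have to decompose $L^2(\gamma)$ into Hermite spaces, identify each isometrically with a tensor space, and compute the operator there. Our proof splits a function only into its affine part and a remainder.

## 4 DISCUSSION AND CONCLUSION

Quadratic features set the recovery threshold because they have constant Hessians, for which the Cauchy–Schwarz step loses nothing. Gaussianity supplies the facts around that step: each future is independent of the word, one future is a linear function of the other plus independent noise, and polynomials are dense. Singular and noiseless channels need no separate treatment.

We reprove Theorem 1 only. The source paper's degree-by-degree formulas contain further information that the theorem does not use. Its matched action laws, estimation results, and experiments are outside the scope of this note.

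## AI USE STATEMENT

This note, including its proof, was written by an AI system.

## REPRODUCIBILITY STATEMENT

Appendix A uses no numerical computation and assumes no result from the papers cited below. It has not been machine checked.

## A PROOF OF THE RECOVERY CRITERION

### A.1 Overview and conventions

We first write $F$ as a quadratic form and find its maximum over purely nonlinear features. The upper bound gives the positive side of the theorem, and the maximizer gives the negative side.

Norms and inner products of functions are those of $L^2(\gamma)$. Let $\mathcal P_n$ be the polynomials of degree at most $n$, and let $\mathcal V=\mathcal P_1^\perp$ be the space of purely nonlinear features. Every centered even function in $L^2(\gamma)$ lies in $\mathcal V$.

We use the textbook fact that polynomials are dense in $L^2(\gamma)$. (If $g$ is orthogonal to all polynomials, summing the exponential series under the integrable bound $|g(X)|e^{|a^\top X|}$ gives $\mathbb E[g(X)e^{ia^\top X}]=0$ for all $a$. Fourier uniqueness then gives $g=0$.) Subtracting affine projections shows that the polynomials in $\mathcal V$ are dense in $\mathcal V$.

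### A.2 Regressing one future on the other

Given $W$, the pair $(Y_1,Y_2)$ is Gaussian, with both marginals equal to $\gamma$ and with symmetric cross-covariance $D$. Hence the pair is exchangeable, and each $Y_i$ is independent of $W$. Given $W$, the residual $\zeta=Y_2-DY_1$ is uncorrelated with $Y_1$ and so independent of it. Thus $(W,\zeta)$ is independent of $Y_1$, and the operator $Lf(y)=\mathbb E[f(Y_2)\mid Y_1=y]$ satisfies

$$\langle f,Lg\rangle=\mathbb E[f(Y_1)g(Y_2)],\qquad Lf(y)=\mathbb Ef(Dy+\zeta).$$

By the first formula, $L$ is a self-adjoint contraction and $F(f)=\langle f,Lf\rangle$. By the second, $L$ preserves each $\mathcal P_n$. Being self-adjoint, it also preserves $\mathcal V$. For a polynomial $f$, the chain rule gives

$$\nabla^2(Lf)(y)=\mathbb E\big[D\,(\nabla^2f)(Dy+\zeta)\,D\big]. \tag{A.1}$$

Differentiation under the expectation is valid because $f(Dy+\zeta)$ is a polynomial in $y$ with integrable coefficients.

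### A.3 Why two derivatives control every nonlinear feature

**Lemma 2** (Sharp nonlinear bound)**.** *Every $f\in\mathcal V$ satisfies $F(f)\le\nu\|f\|^2$. Equality holds for some even quadratic polynomial $\psi\in\mathcal V$ of norm one.*

*Proof.* Suppose first that $f\in\mathcal V$ is a nonzero polynomial with $Lf=\lambda f$. Put $H_i=(\nabla^2f)(Y_i)$ and $m=\mathbb E\|H_1\|_F^2=\mathbb E\|H_2\|_F^2$. Since $f$ is not affine, $m>0$. Each $H_i$ is symmetric and independent of $M$, so (1) gives

$$\mathbb E\|M^\top H_iM\|_F^2=\mathbb E\langle H_i,T_2H_i\rangle_F\le\nu m .$$

By (A.1), $\lambda H_1=\mathbb E[DH_2D\mid Y_1]$. Pair this identity with $H_1$, use $D=MM^\top$, and apply Cauchy–Schwarz:

$$\lambda m=\mathbb E\langle H_1,DH_2D\rangle_F=\mathbb E\langle M^\top H_1M,\;M^\top H_2M\rangle_F\le\nu m .$$

Thus $\lambda\le\nu$. Each space $\mathcal V\cap\mathcal P_n$ is finite dimensional and invariant under $L$, so it has an orthonormal basis of such eigenfunctions. The bound therefore holds for all polynomials in $\mathcal V$, and by density on all of $\mathcal V$.

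For equality, choose a symmetric $S\ne0$ with $T_2S=\nu S$. The function $\psi(y)=y^\top Sy-\operatorname{tr}S$ is centered and even, so $\psi\in\mathcal V$. Scale it to have norm one. By (A.1), $L\psi-\nu\psi$ has zero Hessian. It is thus affine and lies in $\mathcal V$, so it vanishes. □

### A.4 The positive gap: recovery and stability

*Proof of (2) and of the positive-gap part of Theorem 1.* Conditional Jensen gives $B(h)\le F(h)$. Equality holds if $h$ has a measurable inverse, since $h(X)$ and $X$ then generate the same $\sigma$-field. In particular, $B(QX)=F(QX)=\operatorname{tr}T_1$ for every $Q\in O(d)$.

**Step 1: separate the linear part.** Write a centered encoder as $h(x)=Cx+r(x)$, where the coordinates of $r$ lie in $\mathcal V$. Since $L$ preserves $\mathcal V$, the cross terms vanish in both of the identities

$$\mathbb E\,h(X)h(X)^\top=CC^\top+\mathbb E\,r(X)r(X)^\top,\qquad F(h)=\operatorname{tr}(T_1C^\top C)+F(r). \tag{A.2}$$

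Let $h$ be admissible. The first identity gives $CC^\top\preceq I$ and $\eta(h)=d-\|C\|_F^2$. Hence $I-C^\top C$ is positive semidefinite with trace $\eta(h)$. The second identity, with Lemma 2 applied to each coordinate of $r$, gives

$$\operatorname{tr}T_1-F(h)=\operatorname{tr}\big(T_1(I-C^\top C)\big)-F(r)\ge\alpha\,\eta(h)-\nu\,\eta(h).$$

This proves (2), whatever the sign of $\Delta$.

**Step 2: choose the rotation.** Take a polar decomposition $C=QP$, with $Q\in O(d)$ and $0\preceq P\preceq I$. Then

$$\mathbb E\|h(X)-QX\|^2=2d-2\operatorname{tr}P\le2d-2\operatorname{tr}P^2=2\eta(h).$$

If $\Delta>0$ and $\operatorname{tr}T_1-J(h)\le\varepsilon$, then (2) gives $\eta(h)\le\varepsilon/\Delta$, which proves the stability bound. By (2), the value $\operatorname{tr}T_1$ attained by orthogonal encoders is the maximum. The case $\varepsilon=0$ shows that no other encoder attains it. □

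### A.5 The negative gap: a small rotation toward a nonlinear feature

*Proof of the negative-gap part of Theorem 1.* Assume $\nu>\alpha$.

**Step 1: damp the best quadratic.** Take $\psi$ from Lemma 2. For $s>0$, the function $\psi(x)e^{-s\|x\|^2}$ is smooth, even, and Lipschitz. By dominated convergence it tends to $\psi$ in $L^2(\gamma)$ as $s\to0$, and so does its centered, normalized version. Since $F$ is continuous and $F(\psi)=\nu$, a small $s$ gives a smooth Lipschitz $\phi\in\mathcal V$ with $\|\phi\|=1$ and $F(\phi)>\alpha$.

**Step 2: rotate the weakest coordinate.** Let $u$ be a unit vector with $T_1u=\alpha u$, and define

$$h_t(x)=x+\big((\cos t-1)\,u^\top x+\sin t\;\phi(x)\big)\,u .$$

This map is centered and tends to the identity in $L^2(\gamma)$ as $t\to0$. Its remainder is $r=(\sin t)\,\phi\,u$, and its linear coefficient is symmetric with $C^2=I-(\sin^2t)\,uu^\top$. By (A.2), $h_t$ is admissible and

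$$F(h_t)=\operatorname{tr}T_1+\big(F(\phi)-\alpha\big)\sin^2t>\operatorname{tr}T_1\qquad(0<t<\pi).$$

**Step 3: invert the map.** For small $t$, the map $g=h_t-\mathrm{id}$ is $\tfrac12$-Lipschitz, so

$$\tfrac12\|x-x'\|\le\|h_t(x)-h_t(x')\|\le\tfrac32\|x-x'\| .$$

For every $y$, the contraction $x\mapsto y-g(x)$ has a fixed point, so $h_t$ is onto. Its Jacobian $I+\nabla g$ is everywhere invertible, so its inverse is smooth. Thus $h_t$ is a globally bi-Lipschitz $C^\infty$ diffeomorphism, and $B(h_t)=F(h_t)$.

For any $Q\in O(d)$, the maps $Qh_t$ are admissible, have the same regularity and scores as $h_t$, and converge to $x\mapsto Qx$. This proves the last assertion of Theorem 1. □
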